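# ONE WINDOW IS ENOUGH: A COUNTING PROOF OF THE HORIZON SEPARATION FOR FORECAST GUARDS

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecast guard that charges every pending prediction its own worst case can forfeit almost all of an available improvement. Anonymous (2026) proves this for horizon-$H$ forecasts under an every-interval allowance: on one instance, exact shared-target accounting gains $1$ per origin, while independent accounting gains at most $(\sqrt{4H+1}-1)/H$. We give a shorter proof of the full theorem. The upper bound follows from counting the observed coordinates in a single window. It needs no normalization of the policy, compactness argument or rearrangement. Acceptance by the exact guard follows from a telescoping sum. The count is tight, so it also gives the optimal independent gain for every even $H$. For completeness, we reprove the accompanying geometry and compression theorems.

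## 1 Introduction

A correction to a forecast earns no credit until its target is observed. Until then, a guard that limits excess error over a frozen reference must treat the correction as a possible loss. It can charge all predictions of one target jointly, or charge each separately. Anonymous (2026), hereafter *the source paper*, describes the forecasts that joint accounting permits (its Theorems 2 and 3). It then shows that separate charges can reduce the gain by a factor of order $\sqrt H$ (its Theorem 4). We take this separation as the main theorem, since it concludes that development and has its only long proof.

The hard part is to bound every independent policy, including those with arbitrary real, time-varying predictions. The original argument replaces the policy by a canonical one, extracts a limiting profile of gains across horizons, and rearranges that profile. A count avoids all three steps. When the last of $L$ consecutive forecasts is issued, at most $L(L-1)/2$ of their coordinates have been observed. On the instance in question, each has earned at most one unit. Every other unit of gain must be paid for from those earnings or from the allowance of $H$ units. The window therefore gains at most $H+L(L-1)$ over its $HL$ coordinates, and $L\approx\sqrt H$ gives the bound.

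This paper has three contributions. (i) *Counting.* One window length, fixed in advance, bounds all independent policies. (ii) *Telescoping.* One identity replaces the case analysis showing that the exact guard accepts the candidate. (iii) *Sharpness.* The count is attained, which closes the gap between the source paper's two bounds. The proof is in §5 and uses only the definitions in §3.

## 2 Related work

The model, both certificates and the alternating instance are due to the source paper. Its Appendices G and H contain the only earlier proof of the separation that we know. We keep its ideas of testing a recent window and of correcting the nearest horizons first. Our attaining policy is its policy with a fractional coordinate allowed, and our scalar-ray argument is its averaging argument with simpler treatment of the ends. The inequality $L(A+1-L)\le H$, for total mean gain $A$, also appears there, as the outcome of the limiting and rearrangement steps. What is new is its direct derivation, the telescoping argument and the exact optimum.

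Protection against a baseline goes back at least to conservative bandits and conservative online optimization (Kazerouni et al., 2017; Bernasconi de Luca et al., 2021). Li et al. (2023) reserve a separate cost for each delayed loss, and Kim et al. (2026) limit the downside of forecast correction by combining experts on matured losses. Guarantees on all intervals are familiar from strongly adaptive learning (Daniely et al., 2015), and burst-plus-rate allowances from network calculus (Le Boudec & Thiran, 2001). The recursion in §4 is Lindley's (1952). Subgradient bounds, telescoping and cutting time into blocks are standard devices. No proof below relies on a result from these works.

## 3 Forecasts with pending targets

At origin $t=0,1,\dots$, a policy sees a reference $b_t$ and a candidate $c_t$ in $\mathbb R^{H\times N}$, and all targets $y_{\tau,n}$ with $\tau\le t$. It then issues $g_t\in\mathbb R^{H\times N}$. Coordinate $i=(s,h,n)$, with $1\le h\le H$, predicts $y_i=y_{s+h,n}$. At time $t$ it is *observed* if $s+h\le t$ and *pending* otherwise. The excess of a coordinate and the excess mean absolute error of an origin are

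$$e_i=|g_i-y_i|-|b_i-y_i|,\qquad d_s=\frac1{HN}\sum_{h,n}e_{s,h,n}.$$

The triangle inequality gives $|e_i|\le|g_i-b_i|$. For fixed $B,\rho\ge0$, the every-interval requirement is

$$\sum_{s=a}^t d_s\le B+\rho(t-a+1)\qquad(0\le a\le t).\tag{1}$$

The long-run mean improvement is $G=\limsup_{T\to\infty}T^{-1}\sum_{s<T}(-d_s)$.

**Two certificates.** The *exact certificate* holds at $t$ if (1) holds for every $a\le t$ and every real assignment of the pending targets. Coordinates that share a target receive the same value. The *independent certificate* holds at $t$ if, for every $a\le t$,

$$I(a,t):=\sum_{i\text{ observed}}e_i+\sum_{i\text{ pending}}|g_i-b_i|\ \le\ HN\bigl(B+\rho(t-a+1)\bigr),\tag{2}$$

where $i$ ranges over the coordinates of origins $a,\dots,t$. Either certificate implies (1) for the eventual targets.

**Guards.** An observation cannot increase either worst-case total, and issuing $b_t$ adds zero to both. Hence intervals that have ended stay certified. For the same reason, $b_t$ passes the certificate at $t$ whenever that certificate held at $t-1$, and it always passes at $t=0$. A *guard* issues its proposal if the proposal passes, and otherwise issues some forecast that does, such as $b_t$. By induction, every guard satisfies (1) on every target sequence.

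## 4 The exact feasible set

This section reproves the source paper's Theorems 2 and 3. Their original proofs are already short, and we follow them with two small economies: the extrema are attained at reference values, and one scalar summarizes the completed history.

Fix a set $S$ of origins before $t$. For one target of the new forecast, let $F(y)=\sum_i(|g_i-y|-|b_i-y|)$ run over its predictions from $S$. Let $b$ be its new reference value, and let $Y$ consist of $b$ and these $b_i$. Put

$$\varphi_\pm(y)=F(y)-|b-y|\pm y,\qquad p_\pm=\max_{y\in Y}\varphi_\pm(y),\qquad \mu=\frac{p_+-p_-}2,\qquad\kappa=\frac{p_++p_-}2.$$

**Theorem 1 (One budget gives one ball).** *We have $p_\pm=\sup_{\mathbb R}\varphi_\pm$, $\kappa\ge0$, and, for every real $x$,*

$$\sup_y\{F(y)+|x-y|-|b-y|\}=|x-\mu|+\kappa.\tag{3}$$

*Form $\mu_j,\kappa_j$ for all $HN$ new coordinates. Let $E$ be the sum of the observed $e_i$ from $S$, and let $R$ be the sum of $\sup F$ over pending targets that the new forecast does not predict. The forecasts $g_t$ for which $\sum_{s\in S\cup\{t\}}d_s\le\beta$ under every completion are exactly those with*

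$$\|g_t-\mu\|_1\le HN\beta-E-R-\sum_j\kappa_j.\tag{4}$$

*If $S$ alone meets the budget $\beta$ under every completion, this ball contains $b_t$ and has a unique point nearest to $c_t$ in Euclidean distance.*

*Proof.* The set $Y$ cuts the line into closed segments and two half-lines. On each piece, $\varphi_\pm$ is convex. It is also bounded above, because $F$ is bounded and $\pm y-|b-y|\le\pm b$. It is therefore maximal at a finite endpoint of the piece, so $p_\pm=\sup_{\mathbb R}\varphi_\pm$.

Writing $|x-y|=\max(x-y,y-x)$ turns the left side of (3) into $\max(p_-+x,\ p_+-x)=|x-\mu|+\kappa$. The function in braces takes opposite values far to the left and far to the right, so its supremum is nonnegative. Taking $x=\mu$ gives $\kappa\ge0$.

Distinct targets vary freely, so their suprema add, which gives (4). The reference adds no excess, and a nonempty closed convex set has a unique nearest point. □

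**Theorem 2 (At most $H$ balls suffice).** *Suppose the exact certificate held before $t$. The forecasts that pass it at $t$ form a nonempty intersection of at most $H$ translated $\ell_1$ balls. These can be maintained in $O(H^2N)$ storage.*

*Proof.* Let $m=\max(0,t-H+1)$, so that all origins before $m$ are fully observed. Set $Q_0=0$ and $Q_{k+1}=\max(0,Q_k+d_k-\rho)$. By induction,

$$Q_m=\max_{0\le a\le m}\ \sum_{s=a}^{m-1}(d_s-\rho).$$

The conditions (1) with $a\le m$ thus amount to the single condition $Q_m+\sum_{s=m}^t(d_s-\rho)\le B$. At most $H-1$ starts $a>m$ remain. Each of these conditions gives a ball (4), with $R=0$ because the new forecast predicts every pending target. All the balls contain $b_t$ by §3. Computing them and updating $Q_m$ requires only the last $H$ forecasts, references and target vectors. □

## 5 Separating the two certificates

Let $H$ be positive and even, and take $N=1$, $B=1$, $\rho=0$. The source paper's instance is

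$$b_{t,h}=1-(-1)^t,\qquad c_{t,h}=1.$$

The independent certificate now reads $I(a,t)\le H$.

Let $L$ be the least positive integer with $H\le L(L+1)$, and put

$$A=\frac HL+L-1.$$

Since $L(L-1)\le H\le L(L+1)$, we have $|H/L-L|\le1$. Together with $(A+1)^2=4H+(H/L-L)^2$ and $H\ge2$, this gives

$$2L-2\le A\le2L,\qquad 2\sqrt H-1\le A\le\sqrt{4H+1}-1\le H.\tag{5}$$

**Theorem 3 (Sharp horizon separation).** *On this instance:*

*(a) The exact guard accepts the whole candidate at every origin, whatever the real targets. On $y\equiv1$ it gains $1$ per origin.*

*(b) On $y\equiv1$, every sequence of real forecasts that satisfies the independent certificate has*

$$G\le\frac AH\le\frac{\sqrt{4H+1}-1}{H}.$$

*(c) An independent guard with fixed horizon-specific weights attains $G=A/H=\Theta(H^{-1/2})$ on $y\equiv1$.*

*(d) If the forecasts in (b) have the scalar-ray form $g_t=b_t+\alpha_t(c_t-b_t)$ with $0\le\alpha_t\le1$, then $G\le4/(H+2)$.*

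This contains every assertion of the source paper's Theorem 4.

*Proof.* **(a) Telescope.** Take $g\equiv1$ and let $\sigma_\tau=\operatorname{sign}(1-y_\tau)$. We have $|1-y_\tau|=\sigma_\tau(1-y_\tau)$, and $|b-y_\tau|\ge\sigma_\tau(b-y_\tau)$ for every $b$. Subtracting gives $e_{s,h}\le(-1)^s\sigma_{s+h}$.

Put $P_s=\sigma_{s+1}+\sigma_{s+3}+\dots+\sigma_{s+H-1}$. Then $|P_s|\le H/2$ and $P_s+P_{s+1}=\sum_{h=1}^H\sigma_{s+h}$, so

$$H\sum_{s=a}^td_s\le\sum_{s=a}^t(-1)^s(P_s+P_{s+1})=(-1)^aP_a+(-1)^tP_{t+1}\le H.$$

This is (1) for all targets, so the candidate always passes. On $y\equiv1$, every $e_i$ equals $-1$.

**(b) Count.** Take $L$ consecutive origins $a,\dots,t$. At time $t$, origin $t-j$ has at most $j$ observed coordinates, so the window has at most $L(L-1)/2$. An observed coordinate satisfies $-e_i\le e_i+2$, because $e_i=|g_i-1|-1\ge-1$. A pending coordinate satisfies $-e_i\le|g_i-b_i|$. Adding these inequalities,

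$$H\sum_{s=a}^t(-d_s)\le I(a,t)+L(L-1)\le H+L(L-1)=LA.\tag{6}$$

Cut the first $T$ origins into windows of length $L$. Fewer than $L$ origins are left over, and each gains at most $1$. The total gain is therefore at most $TA/H+L$. Divide by $T$ and use (5).

**(c) Attain the count.** Let $w_h=\min(h,A)-\min(h-1,A)\in[0,1]$, and propose $g_{t,h}=b_{t,h}+w_h(c_{t,h}-b_{t,h})$. The first $j$ weights sum to $\min(j,A)$, and all $H$ sum to $A$. On $y\equiv1$, we have $e_{t,h}=-w_h$ and $|g_{t,h}-b_{t,h}|=w_h$. Origin $t-j$ thus contributes $A-2\min(j,A)$ to $I(a,t)$.

By (5), this contribution equals $A-2j\ge0$ for $j<L$ and is nonpositive for $j\ge L$. Hence, for every $a\le t$,

$$I(a,t)\le\sum_{j=0}^{L-1}(A-2j)=LA-L(L-1)=H.$$

The guard accepts every proposal and gains $A/H$ at each origin. On other targets it remains safe by §3.

**(d) Average.** Put $K=H/2$, and set $\alpha_s=0$ for $s<0$. For $j<K$, origin $t-j$ gains $\alpha_{t-j}$ and contributes $(H-2j)\alpha_{t-j}$ to (2). Thus

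$$\sum_{j=0}^{K-1}(H-2j)\alpha_{t-j}\le H\qquad(t\ge0).$$

Sum over $0\le t<T+K$. All terms are nonnegative, and each $\alpha_s$ with $0\le s<T$ receives total weight $\sum_{j<K}(H-2j)=H(H+2)/4$. Therefore $\sum_{s<T}\alpha_s\le4(T+K)/(H+2)$, and dividing by $T$ finishes the proof. □

**What has been removed.** The savings lie in parts (a) and (b).

| Task | Source paper, Appendices G–H | Proof above |
|---|---|---|
| Show exact acceptance | Pair predictions per target, then count odd entries of a convolution in three cases | One telescoping sum |
| Handle arbitrary real forecasts | Pass to canonical forecasts and check that certificates survive | $e_i\ge-1$ and the triangle inequality |
| Handle variation over time | Average sliding windows, bound boundary terms, extract a convergent subsequence in $[0,1]^H$ | Add disjoint windows |
| Handle variation over horizons | Move gain to the earliest horizons and evaluate the extremal profile | Not needed |
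| Choose the window | From the policy's limiting gain | From $H$ alone |

**The exact optimum.** Parts (b) and (c) show that the best independent gain is $1/L+(L-1)/H$. At $H=8$ this is $7/12$, where the source paper's bounds are $1/2$ and about $0.593$. At $H=64$ it is $15/64$, which agrees with the linear-program value reported there. The square-root bound is attained exactly when $H=L(L+1)$.

The count never uses the alternation of the reference, so it applies beyond this instance.

**Proposition 1 (A ceiling for bounded reference error).** *Let $H,N\ge1$ and $B,\rho\ge0$ be arbitrary. Suppose $|b_i-y_i|\le M$ for all $i$, where $M>0$. Every forecast sequence that satisfies the independent certificate has $G\le\rho+2\sqrt{BM/H}$.*

*Proof.* A window of $\ell$ origins has at most $N\ell(\ell-1)/2$ observed coordinates at its last issuance, and each satisfies $-e_i\le e_i+2M$. As in (6), the window has $\sum_s(-d_s)\le B+\rho\ell+M\ell(\ell-1)/H$. Leftover origins gain at most $M$ each, so $G\le\rho+B/\ell+M(\ell-1)/H$. Take $\ell=\lfloor\sqrt{BH/M}\rfloor+1$. □

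## 6 Limitations

The substantial simplification concerns the separation theorem. The proofs in §4 and of Theorem 3(c,d) remain close to their originals. All results assume absolute loss, one forecast per time step and on-time feedback. The upper bounds apply to policies that maintain certificate (2), and part (a) shows that other safe policies can exceed them. We make no claim about the source paper's experiments.

## 7 Conclusion

An independent certificate must pay for pending gains out of its allowance or out of gains already observed, and a short window contains few observations. Counting them proves the order-$\sqrt H$ separation and gives the exact value of the best independent policy.
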